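# Cascades at Constant Expected Cost per Node: Exact Sampling in Symmetric Networks after Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the independent cascade (IC) model, subset sampling generates a forward cascade or a reverse reachable (RR) set in expected time proportional to its expected size, provided that the probabilities entering each node have a bounded sum. Without this assumption, most successful edges may lead to nodes that are already active, and one sample may take time quadratic in its size.

We show that symmetry can replace the assumption. For every network with $p(u,v)=p(v,u)$ and otherwise arbitrary probabilities, we build in polynomial time an index of linear size. With it, the cascade from any seed set $S$ is sampled exactly in $O(\mathbb I(S))$ expected time on a real RAM, where $\mathbb I(S)$ is the expected influence of $S$. This is optimal. The same index samples the connected components of an $n$-node random subgraph in $O(n)$ expected time, however many edges are present.

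More generally, suppose that $\beta\ge1$ and $\sum_u (p(u,v)-\beta p(v,u))_+\le c$ at every node $v$. Then cascades and RR sets cost $O(\beta+c)$ times their expected size. The index cannot be dropped, even for symmetric networks. Under the online matrix–vector conjecture, no word-RAM algorithm with polynomial preprocessing achieves $O(n^{1-\epsilon}\,\mathbb I(S))$ for all directed networks and seed sets.

**Additional Key Words and Phrases:** Independent Cascade; Subset Sampling; Percolation

## 1 INTRODUCTION

Algorithms for influence maximization and influence estimation spend much of their time generating random cascades, either forward from a seed set [15] or backward from a target [4]. Guo et al. [10] used subset sampling to avoid paying for edges whose activation attempts fail. They proved that a forward propagation then costs $O(\mathbb I(S))$ if the incoming probabilities of every node sum to at most a constant. No sampler that lists its output can be faster.

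Their assumption controls a second kind of waste, namely attempts that succeed but lead to an active node. This waste can dominate in dense, highly influential networks. For those networks, Guo et al. proposed HIST, which abandons an RR set once it meets a *sentinel* node. HIST suffices for seed selection, but it does not produce the cascade. This suggests the following question.

> *Can the whole cascade be sampled exactly, at constant expected cost per influenced node, when the incoming weights are unbounded?*

The difficulty is that the redundant edges depend on the random active set, whereas an index is built before that set is known.

We answer the question with an algorithm called BLISS (BLock-Indexed Sentinel Sampling). Its index partitions the network into blocks, each with a *skeleton* of linear total weight. When a cascade first enters a block, BLISS samples the skeleton and takes a large connected set of the sample as a random sentinel set. Every other node of the block then searches until it hits the sentinel set or runs out of edges. These searches have constant expected cost, and the edges that they leave unexamined cannot affect reachability. Our results are as follows.

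- After polynomial preprocessing, BLISS is exact and takes $O(\mathbb I(S))$ expected time on every symmetric network. This includes Uniform IC on undirected graphs, for every edge probability. The general bound $O((\beta+c)\mathbb I(S))$ also contains the bounded-weight case of [10] (Theorem 1).
- After the same preprocessing, the components of a random subgraph of an undirected graph can be sampled exactly in $O(n)$ expected time (Corollary 1).
- Index-free samplers need $\Omega(n^2)$ probes on some symmetric networks. For general directed networks and seed sets, the trivial overhead $n$ is essentially optimal on a word RAM, assuming the online matrix–vector conjecture (Theorem 3).

These results concern the cost per sample. Our preprocessing is polynomial but not near-linear, so we claim no speedup for a single run of influence maximization. The constants are large, and we report no experiments.

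Section 2 gives the definitions and tools. Section 3 presents the sampler, and Section 4 constructs its index. Section 5 proves the lower bounds, and Section 6 discusses further related work.

## 2 PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple directed graph with $n$ nodes and $m$ arcs. Arc $(u,v)$ is *live* independently with probability $p(u,v)$, and $p(u,v)=0$ for absent arcs. The *cascade* from a nonempty set $S$ is the set $R$ of nodes reachable from $S$ along live arcs, and $\mathbb I(S)=\mathbb E|R|$. The *reverse cascade* is the set of nodes that reach $S$. An RR set is the reverse cascade of one node.

**Definition 1.** Let $\beta\ge1$ and $c\ge0$. A network is *$(\beta,c)$-symmetric* if
$$\sum_{u}\big(p(u,v)-\beta\,p(v,u)\big)_+\le c\qquad\text{for all }v\in V.$$

Symmetric networks are $(1,0)$-symmetric. Networks with incoming weights at most $c$ are $(1,c)$-symmetric, and so is the sum of a network of each kind.

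Our algorithms run on a real RAM with logarithms, exponentials, floors and uniform random reals, as is usual for geometric sampling. Table 1 lists the notation. For a function $x$ on edges, $x(F)$ denotes its sum over $F$.

**Table 1. Frequently used notation.**

| Notation | Description |
|---|---|
| $w(u,v)$ | the undirected weight $\min\{p(u,v),p(v,u)\}$ |
| $B$, $b$ | a block of nodes and its size |
| $\partial A$ | the undirected edges between $A$ and $B\setminus A$ |
| $\lVert A\rVert$ | $\min\{\lvert A\rvert,\lvert B\setminus A\rvert\}$ |
| $\deg_x(v)$ | the $x$-weight of the edges at $v$ |
| $\Gamma$ | the random sentinel set of a block |

For a constant $\Lambda$, define
$$\varphi(a)=\tfrac12\max\{\Lambda,a^{1/12}\},\qquad g(z)=\frac{\ln z}{z},\qquad \lambda_k=2^{k/10}.$$
We fix $\Lambda\ge30$ so large that
$$g(\varphi(1))+\sum_{k\ge0}g(\varphi(2^k))\le\frac18
\qquad\text{and}\qquad
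3\sum_{k:\,\lambda_k>\Lambda}\frac{k+1}{\lambda_k}\le\frac14. \tag{1}$$
This is possible because both left-hand sides tend to $0$ as $\Lambda\to\infty$. Put $K=3\Lambda$.

### 2.2 Existing Solutions

**Subset sampling.** We use the following result of Bringmann and Panagiotou.

**Lemma 1 ([5]).** *Given $h$ probabilities with sum $\mu$, one can build in $O(h)$ time and space a structure that samples a subset, containing each item independently with its probability, in $O(1+\mu)$ expected time.*

Guo et al. [10] apply such a structure at every activated node, and so pay for every live arc that leaves an active node. On a complete graph with $p=1/2$, this costs $\Theta(n^2)$ for an output of size at most $n$. Their index-free algorithm SKIP pays for the same arcs.

**Sparse certificates.** Goemans and Vondrák [9] showed that, for a constant edge probability, a fixed set of $O(n\log n)$ edges contains the minimum spanning forest of a random subgraph with high probability. Strength-based sampling [2] is a related tool for weighted graphs. These methods lose a logarithmic factor and may fail with small probability. BLISS avoids both defects.

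**Isoperimetry and percolation.** Benjamini and Schramm [3] asked whether isoperimetric dimension greater than one forces a nontrivial percolation phase. Following progress that includes [7], this was settled in 2026. We refer to Hartarsky, Severo and Teixeira [11], who treat weighted graphs, and to the references there. We need the following finite statement of this type and claim no novelty for it. Appendix A gives a self-contained proof.

**Lemma 2.** *Let each edge $e$ of an undirected graph on $B$ be open independently with probability $y_e$. Suppose that $y(\partial A)\ge\varphi(\|A\|)$ whenever $\emptyset\ne A\subsetneq B$. Then, for all nonempty $X,Y\subseteq B$,*
$$\Pr[\text{no open path joins }X\text{ and }Y]\le\exp\big(-\tfrac12\varphi(\min\{|X|,|Y|\})\big).$$

## 3 BLISS

### 3.1 A Block Sampling Scheme

**Definition 2.** A *skeleton* of a set $B\subseteq V$ is a function $x$ on the undirected edges inside $B$ such that

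- $0\le x\le w$;
- the total weight of $x$ is at most $K|B|$; and
- $x(\partial A)\ge2\varphi(\|A\|)$ whenever $\emptyset\ne A\subsetneq B$.

An ordered partition $B_1,B_2,\ldots$ of $V$ is *good* if every block has a skeleton and, for every $i$, the $w$-weight between $B_i$ and the later blocks is at most $8K|B_i|$.

A singleton has the empty skeleton. Section 4 computes a good partition of any network, and we assume here that one is given.

**Splitting the coins.** Consider a pair $e=\{u,v\}$ inside a block, and put $y_e=x_e/2$. We include $e$ in each of two undirected graphs $H_1,H_2$ with probability $y_e$. We also make $(u,v)$ a live *residual arc* with probability
$$r(u,v)=1-\frac{1-p(u,v)}{(1-y_e)^2}.$$
This lies in $[0,1]$ because $(1-y_e)^2\ge1-x_e\ge1-p(u,v)$. Arcs between blocks keep their original probabilities. All these choices are independent.

Let $L$ consist of the live residual arcs, the live arcs between blocks, and both orientations of every edge of $H_1\cup H_2$. Each arc $(u,v)$ belongs to $L$ with probability $p(u,v)$, and different unordered pairs are independent. A graph search only needs to test arcs from reached nodes to unreached nodes, so it tests at most one arc of each pair. Hence the cascades in $L$ have exactly the IC distribution, and so do the reverse cascades.

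Algorithm 1 reveals enough of $L[B]$ to determine reachability in it. The searches scan adjacency lists in order of node identifier.

> **Algorithm 1: Sample-Block($B$)**
> 1. Sample $H_1$ and $H_2$ on $B$ using Lemma 1.
> 2. Let $Z$ be a largest component of $H_1$. Let $\Gamma$ be the union of the components of $H_2$ that meet $Z$.
> 3. From each $v\in B\setminus\Gamma$, run a separate breadth-first search along live residual arcs. Stop it as soon as it reaches $\Gamma$.
> 4. Repeat Line 3 with the residual arcs followed backward.
> 5. Return the graph $L'_B$ formed by both orientations of $H_1\cup H_2$ and the live arcs met in Lines 3–4.

**Lemma 3.** *The graphs $L'_B$ and $L[B]$ have the same reachability relation.*

*Proof.* Clearly $L'_B\subseteq L[B]$, and $\Gamma$ is strongly connected in $L'_B$. Let $(u,v)$ be a live residual arc missing from $L'_B$. If $u\notin\Gamma$, then the forward search from $u$ stopped before finishing the list of $u$, so it reached $\Gamma$. Likewise, either $v\in\Gamma$ or the backward search from $v$ reached $\Gamma$. Thus $u$ reaches $v$ in $L'_B$ through $\Gamma$. ∎

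The next lemma is proved in Section 3.3.

**Lemma 4.** *With an index whose size is linear in the number of nodes and arcs of $B$, Algorithm 1 runs in $O(|B|)$ expected time.*

### 3.2 Cascade Sampling: An Optimal Bound

The index of BLISS consists of a good partition and the structures of Lemma 4. It also stores two structures from Lemma 1 for each node, one for its outgoing arcs to other blocks and one for its incoming arcs from them. Working memory is cleared after a query, at no more than the cost of writing it.

> **Algorithm 2: BLISS($S$)**
> 1. Mark the nodes of $S$ as active and put them in a queue.
> 2. While the queue is not empty, remove a node $u$, let $B$ be its block, and do the following.
>    - If $B$ has not been sampled in this query, compute $L'_B$ by Algorithm 1.
>    - Sample the live arcs from $u$ to other blocks using Lemma 1.
>    - Activate and enqueue every inactive head of these arcs and of the arcs leaving $u$ in $L'_B$.
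> 3. Return the active set.

**Theorem 1.** *For every IC network, an index of $O(n+m)$ words can be built in deterministic polynomial time with the following property. For every nonempty $S$, BLISS returns an exact sample of the cascade from $S$. If the network is $(\beta,c)$-symmetric, its expected time is $O((\beta+c)\mathbb I(S))$. The same holds for reverse cascades, with their expected size in place of $\mathbb I(S)$. The index does not depend on $S$, $\beta$ or $c$.*

*Proof.* The construction time follows from Theorem 2 below, and exactness follows from Lemma 3. It remains to bound the sampling time.

Let $t_B$ be the probability that $R$ meets $B$. Whether this happens does not depend on the random choices inside $B$. Similarly, the activation of a node does not depend on its outgoing arcs to other blocks. By Lemmas 1 and 4, the expected time is therefore of order
$$\sum_B|B|\,t_B+\sum_{(u,v)\text{ between blocks}}p(u,v)\Pr[u\in R]. \tag{2}$$

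**First sum.** Expose all choices except those inside $B$. If $R$ meets $B$, they determine an active node $u\in B$. By Lemma 2, each node of $B$ is joined to $u$ in $H_1$ with probability at least $1-e^{-\Lambda/4}\ge1/2$. Hence $|B|t_B\le2\,\mathbb E|R\cap B|$, and
$$\sum_B|B|\,t_B\le2\,\mathbb I(S). \tag{3}$$

**Second sum.** Since $\beta\ge1$, every arc satisfies
$$p(u,v)\le\beta w(u,v)+\big(p(u,v)-\beta p(v,u)\big)_+.$$
Assign the first term to the earlier of the two blocks and the second term to the block of $v$. Let $a_B(e)$ be the amount that arc $e$ assigns to $B$, capped at $p(e)$. The two amounts assigned by $e$ still add up to at least $p(e)$. Moreover,
$$\sum_e a_B(e)\le\theta|B|,\qquad\text{where }\theta=16K\beta+c.$$

Fix $B$. The arcs leaving $B$ contribute at most $\theta|B|t_B$ to $\sum_e a_B(e)\Pr[\mathrm{tail}(e)\in R]$.

For the arcs entering $B$, let $R'$ be the set reached from $S\setminus B$ in $L-B$. Let $\mu$ be the sum of $a_B(e)$ over the entering arcs with tails in $R'$. If $R$ misses $B$, then $R=R'$. The entering arcs therefore contribute at most $\theta|B|t_B+\mathbb E\mu$. These arcs are independent of $R'$, so
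$$\Pr[R\text{ meets }B\mid R']\ge1-e^{-\mu}\ge\frac{\mu}{1+\mu}\ge\frac{\mu}{1+\theta|B|}.$$
Thus $\mathbb E\mu\le(1+\theta|B|)t_B$, and the total contribution of $B$ is at most $4\theta|B|t_B$. By (3), the second sum in (2) is at most $8\theta\,\mathbb I(S)$.

The argument uses only the total amount that a block receives from its incident arcs, regardless of their direction. The same assignment therefore proves the bound for reverse cascades. ∎

**Corollary 1.** *Let the edges of an $n$-node undirected graph be present independently, with arbitrary probabilities. After polynomial preprocessing, the partition of the nodes into connected components can be sampled exactly in $O(n)$ expected time.*

*Proof.* Run BLISS on the corresponding symmetric network with $S=V$. In $O(n)$ expected time it generates a graph with the same reachability relation as $L$. Repeatedly take the first unvisited node, and output as one component the unvisited nodes that it reaches.

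The visited set is always closed under outgoing arcs. So the procedure takes linear time, and its output is the same as if it had searched $L$. A search of $L$ tests at most one arc of each pair, so it has the same distribution as the exploration of the undirected random subgraph. ∎

### 3.3 Theoretical Analysis

We first show that a fixed set is unlikely to avoid the sentinel set. The proof uses two rounds of exposure, an idea from [1].

**Lemma 5.** *For every fixed $X\subseteq B$ with $|X|=j\ge1$,*
$$\Pr[X\cap\Gamma=\emptyset]\le3\exp(-j^{1/48}/8).$$

*Proof.* We may assume $b\ge2$. Let $h=\lfloor b^{1/4}\rfloor$, and choose two disjoint $h$-subsets of $B$ uniformly at random, independently of $H_1$.

Suppose that $|Z|<\sqrt b/2$. A uniform pair of distinct nodes then lies in one component of $H_1$ with probability at most $1/(2\sqrt b)$. So the two subsets are joined with probability at most $h^2/(2\sqrt b)\le1/2$. Lemma 2 now gives
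$$\Pr[|Z|<\sqrt b/2]\le2e^{-\varphi(h)/2}.$$

Next, condition on an $H_1$ with $|Z|\ge\sqrt b/2$. The set $X$ avoids $\Gamma$ exactly when it is not joined to $Z$ in $H_2$. By Lemma 2, this has probability at most $e^{-\varphi(\min\{j,|Z|\})/2}$.

Both $h$ and $\min\{j,|Z|\}$ are at least $j^{1/4}/2$, and $\varphi(j^{1/4}/2)/2\ge j^{1/48}/8$. The lemma follows. ∎

**Proof of Lemma 4.** Lines 1–2 take $O(b)$ expected time because the skeleton has weight $O(b)$. We first bound the length of one search and then describe how to generate the arcs it needs.

**One search.** Consider the forward search from $v$; backward searches are analyzed in the same way. Without the stopping rule, it would discover nodes in an order $v_1,v_2,\ldots$ that depends only on the residual arcs. This order is independent of $\Gamma$. Let $N$ be the length of its longest prefix that avoids $\Gamma$. Lemma 5 gives
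$$\Pr[N\ge j]\le3\exp(-j^{1/48}/8),\qquad\text{so}\qquad\mathbb E N^2=O(1).$$

The stopped search scans at most $N$ lists. Every live arc that it meets, except possibly the last, joins two of $v_1,\ldots,v_N$. It therefore meets at most $N^2+1$ live arcs.

Let $M$ be the sum of $r(e)$ over all arcs that the search passes, whether live or not. The decision to inspect an arc is independent of the state of that arc. Hence $\mathbb EM$ equals the expected number of live arcs met, which is $O(1)$.

**Generating the arcs.** During preprocessing, cut each residual out-list and in-list into consecutive *chunks*. Every chunk has total probability less than $2$, and every chunk except the last of its list has total probability at least $1$. Equip each chunk with the structure of Lemma 1.

The first time a forward search needs a chunk, we *open* it: we sample it, sort the live arcs and store them. This takes $O(1)$ expected time, since the number of live arcs has bounded second moment. The opened chunks form a prefix of each list, and we record where that prefix ends.

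After Line 3, we distribute the stored live arcs to their heads, in order of tail identifier. This takes time linear in $b$ and the number of stored arcs.

A backward search opens a chunk of an in-list in the same way, with two changes. It discards each sampled arc that lies in the opened prefix of its tail, and it merges in the stored live arcs belonging to the chunk. Thus the state of every arc is decided once, independently and with the correct probability. Each stored arc is merged at most once.

**Total cost.** In each list that a search scans, every visited chunk except the last is passed completely and has total probability at least $1$. A search therefore visits at most $N+M$ chunks. The random draws used to open a chunk are independent of the decision to open it. Each of the at most $2b$ searches thus accounts for $O(1)$ expected time. ∎

## 4 INDEX CONSTRUCTION

This section proves the following theorem.

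**Theorem 2.** *Every network has a good partition. The partition and its skeletons can be computed in deterministic polynomial time.*

### 4.1 Choosing the Blocks

The main step finds either a skeleton or a very sparse cut.

**Lemma 6.** *Given $B\subseteq V$ with $|B|\ge2$, one can find in polynomial time either a skeleton of $B$ or a set $\emptyset\ne A\subsetneq B$ with $w(\partial A)\le K\sqrt{\|A\|}$.*

Repeatedly removing cuts of sublinear weight is in the spirit of the sublinear expanders of Komlós and Szemerédi [16]. Splitting alone may concentrate the removed edges on a few small blocks, so we also allow blocks to merge.

**Proof of Theorem 2.** Start with the partition $\{V\}$, and use the potential
$$\Psi=(\text{total }w\text{-weight between blocks})-4K\sum_B\sqrt{|B|}.$$
Initially $\Psi\le0$, and at all times $\Psi\ge-4Kn$. We apply two kinds of move.

*Split.* If Lemma 6 returns a cut of some block, split the block along it. Let the two sides have sizes $a\le a'$. Then
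$$\sqrt a+\sqrt{a'}-\sqrt{a+a'}\ge(2-\sqrt2)\sqrt a\ge\sqrt a/2.$$
So $\Psi$ changes by at most $K\sqrt a-2K\sqrt a\le-K$.

*Merge.* Repeatedly set aside a block $B$ whose weight to the other remaining blocks is at most $8K\sqrt{|B|}$. Suppose this gets stuck at a nonempty family $\mathcal F$. Then the weight between the members of $\mathcal F$ exceeds $4K\sum_{B\in\mathcal F}\sqrt{|B|}$. Merge them into one block, which decreases $\Psi$ by at least $4K$.

After at most $4n$ moves, neither applies. Every block then has a skeleton, and the order in which the blocks are set aside makes the partition good. ∎

### 4.2 Building a Skeleton

The obvious approach is to make every cut of $B$ as heavy as the largest requirement, $2\varphi(b/2)$. That would take superlinear total weight. Instead, we repair deficient cuts one at a time and spread each repair over many nodes.

A cut $A$ has *class $k$* if $2^k\le\|A\|<2^{k+1}$. It is *thin* if $x(\partial A)<\lambda_k$. A *connector* of $A$ is a path of one or two edges inside $B$ whose two ends lie on opposite sides of $A$. An edge is *saturated* if $x_e=w_e$.

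We use the fractional form of the Tutte–Nash-Williams theorem. If every cut has capacity at least $2\Lambda$, there are spanning trees with nonnegative coefficients summing to $\Lambda$ whose total load on each edge is within its capacity. Such a packing, with polynomially many trees, can be computed in strongly polynomial time [8].

> **Algorithm 3: Skeleton($B$)**
> 1. If $B$ has a cut of $w$-weight less than $2\Lambda$, return that cut.
> 2. Compute a tree packing of value $\Lambda$, and let $x$ be its load. Fix a depth-first preorder of each tree.
> 3. For each preorder and each pair of disjoint nonempty intervals in it, compute a minimum $x$-cut separating the two intervals. If none of these cuts is thin, return $x$.
> 4. Let $A$ be a thin cut found in Line 3, with $|A|\le b/2$ and class $k$. Put $\lambda=\lambda_k$. Give each node $v$ the budget $(1+\deg_x(v))/\lambda$.
> 5. Repeatedly choose a connector of $A$ with no saturated edge and with unused budget at both ends. Add the same value to $x$ on each of its edges, and subtract this value from the budgets of both ends. Use the largest value allowed by the capacities, the budgets, and a limit of $4\lambda$ on the total value for this round.
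> 6. If the total value reaches $4\lambda$, go to Line 3. Otherwise, return the cut given by Lemma 7.

After Line 2, every cut has $x$-weight at least $\Lambda$, so $\lambda>\Lambda$ in every round. Each step of Line 5, except possibly the last, saturates an edge or exhausts a budget. One round therefore takes polynomial time. A round is *successful* if its total value reaches $4\lambda$.

### 4.3 Theoretical Analysis

**Lemma 7.** *If a round is unsuccessful, one can find in polynomial time a set $\emptyset\ne A'\subsetneq B$ with $w(\partial A')\le K\sqrt{\|A'\|}$.*

*Proof.* Let $\bar x$ denote $x$ at the start of the round, and let $Q$ be the set of nodes with exhausted budgets. The total value is less than $4\lambda$, and it is charged at two ends. Hence
$$\sum_{v\in Q}\big(1+\deg_{\bar x}(v)\big)\le8\lambda^2. \tag{4}$$

Let $v\in Q$. For at least one side of $A$, all edges from $v$ to the nodes of that side outside $Q$ are saturated. Otherwise a two-edge connector through $v$ would still be available. Place $v$ on the opposite side. Doing this for every $v\in Q$ gives $A'$.

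Every edge of $\partial A'$ is of one of three kinds.

- It has both ends in $Q$. Since $w\le1$, these edges weigh at most $|Q|^2/2\le32\lambda^4$.
- It has exactly one end in $Q$. It is then saturated by construction.
- It has no end in $Q$. It then belongs to $\partial A$, and it is saturated because it is not an available connector.

By (4), the edges of the second kind have $\bar x$-weight at most $8\lambda^2$. Those of the third kind have $\bar x$-weight less than $\lambda$, because $A$ was thin. The round added at most $8\lambda$ to the total weight of $x$. Therefore
$$w(\partial A')\le32\lambda^4+8\lambda^2+9\lambda\le49\lambda^4.$$

Finally, $\|A\|\ge\lambda^{10}$, so $\|A'\|\ge\|A\|-8\lambda^2\ge\lambda^{10}/2$. This gives $w(\partial A')\le49(2\|A'\|)^{2/5}\le K\sqrt{\|A'\|}$. ∎

**Lemma 8.** *After any number of successful rounds, the total weight of $x$ is at most $Kb$.*

*Proof.* Let $T$ be the current total weight. Fix a class $k$, and write $\lambda=\lambda_k$. Let $A_1,\ldots,A_N$ be the cuts of this class repaired so far, in chronological order. Their connectors have total value $4N\lambda$.

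Call a connector of $A_i$ *lasting* if no $A_j$ with $j>i$ separates its ends. When $A_j$ was selected, every earlier connector with ends separated by $A_j$ contributed its value to $x(\partial A_j)<\lambda$. So the connectors that are not lasting have total value at most $N\lambda$. The lasting ones have total value at least $3N\lambda$.

Let $\mathcal P_i$ be the common refinement of the cuts $A_i,\ldots,A_N$, and let $\mathcal P_{N+1}=\{B\}$. The two ends of a lasting connector of $A_i$ lie in one cell $F$ of $\mathcal P_{i+1}$, and $A_i$ splits this cell. Charge the value of the connector to its end in the smaller of $F\cap A_i$ and $F\setminus A_i$, breaking ties arbitrarily.

Suppose that $v$ is charged at index $i$. Then its cell in $\mathcal P_i$ is at most half as large as its cell in $\mathcal P_{i+1}$. That cell also has size at most $|A_i|<2^{k+1}$. Hence $v$ is charged at no more than $k+1$ indices. At each of them, its budget limits the charge to $(1+\deg_x(v))/\lambda$, where we may use the current $x$ because $x$ only increases. Summing over the nodes,
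$$3N\lambda\le\frac{(k+1)(b+2T)}{\lambda}.$$

Connectors have at most two edges, so class $k$ has added weight at most $8N\lambda\le3(k+1)(b+2T)/\lambda_k$. Line 2 contributed at most $\Lambda b$. Summing over the classes and using (1), we get
$$T\le\Lambda b+\frac{b+2T}{4}.$$
Thus $T\le(2\Lambda+\tfrac12)b\le Kb$. ∎

**Lemma 9.** *If Line 3 returns $x$, then $x(\partial A)\ge2\varphi(\|A\|)$ whenever $\emptyset\ne A\subsetneq B$.*

*Proof.* Put $W=x(\partial A)$, so that $W\ge\Lambda$. By averaging over the packing, some tree has $j\le W/\Lambda$ edges in $\partial A$. Its Euler tour crosses the cut $2j$ times, so its preorder changes sides at most $2j$ times. Each side is therefore a union of at most $j+1\le W$ intervals, and contains an interval with at least $\|A\|/W$ nodes.

Let $A'$ be the minimum cut computed for these two intervals. It satisfies $x(\partial A')\le W$ and $\|A'\|\ge\|A\|/W$. Since $A'$ is not thin,
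$$W\ge\Big(\frac{\|A'\|}{2}\Big)^{1/10}\ge\Big(\frac{\|A\|}{2W}\Big)^{1/10}.$$
Hence $W^{12}\ge2W^{11}\ge\|A\|$, and so $W\ge\max\{\Lambda,\|A\|^{1/12}\}$. ∎

**Proof of Lemma 6.** Each successful round adds weight at least $1$. By Lemma 8, there are $O(b)$ rounds, so Algorithm 3 runs in polynomial time. A cut returned in Line 1 has weight less than $2\Lambda\le K$, and a cut returned in Line 6 is covered by Lemma 7. Otherwise the output satisfies $x\le w$ by construction, and it is a skeleton by Lemmas 8 and 9. ∎

## 5 LOWER BOUNDS

Two standard constructions show that Theorem 1 needs both an index and some restriction on the network.

The online matrix–vector (OMv) conjecture [12] concerns an $N\times N$ Boolean matrix and $N$ Boolean vectors, where each product must be returned before the next vector arrives. It asserts that no randomized word-RAM algorithm does this in $O(N^{3-\epsilon})$ total time with error probability at most $1/3$, for any $\epsilon>0$. As shown in [12], the conjecture implies the same bound when polynomial-time preprocessing of the matrix is free.

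**Theorem 3.**

1. *An exact sampler that has no index and accesses the network only through degree and adjacency-list probes needs $\Omega(n^2)$ probes on some symmetric network. This holds even if the lists are sorted by probability, with ties in arbitrary order.*
2. *Assume the OMv conjecture, and let $\epsilon>0$. No word-RAM algorithm with polynomial preprocessing samples cascades exactly in $O(n^{1-\epsilon}\mathbb I(S))$ expected time for all directed networks and all seed sets $S$.*

*Proof.* (1) Take two disjoint copies of a clique on $n/2$ nodes, with all probabilities equal to $1$, and a single seed. For an edge $\{u,v\}$ with copy $\{u',v'\}$, form a second network by replacing these two edges with $\{u,u'\}$ and $\{v,v'\}$. This preserves all degrees and changes only the list cells that store the two edges. For $n\ge6$, it changes the cascade from one clique to all nodes.

On the original network, an exact sampler must therefore read one of these cells almost surely. The sets of cells are disjoint for the $\binom{n/2}{2}$ choices of $\{u,v\}$.

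(2) Create a node for each column and each row of the matrix. For every nonzero entry, add an arc of probability $1$ from its column to its row. Given a nonzero vector, let $S$ be its support among the column nodes. The row nodes in the cascade form the Boolean product, and $\mathbb I(S)\le n=2N$.

The assumed sampler would compute all $N$ products in $O(N^{3-\epsilon})$ expected time. Stopping it after three times this bound contradicts the conjecture. ∎

Every network is $(1,n)$-symmetric. Under the conjecture, the factor $\beta+c$ in Theorem 1 therefore cannot be replaced in general by $(\beta+c)^{1-\epsilon}$ on a word RAM. Part (2) uses large seed sets and says nothing about RR sets, which have a single target.

## 6 ADDITIONAL RELATED WORK

Subset sampling has been extended to changing probabilities by Yi, Wang and Wei [20]. When applied to cascades, it still reports every live arc. Seddighin [18] and Zhang [21] recently obtained nearly linear influence maximization for every seed budget. They truncate or stop reverse searches, so they do not address the cost of a complete cascade.

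Stopping a search at a sentinel comes from HIST [10]. In BLISS, the sentinel set is drawn afresh as part of the sample, which allows the full cascade to be recovered. Using a sampled subgraph to discard redundant edges goes back to Karger, Klein and Tarjan [14]. Sutton, Ben-Nun and Barak [19] skip the largest component of a sampled subgraph when computing the components of a fixed graph. Skeletons are related to the connectivity certificates of Nagamochi and Ibaraki [17], which use total weight $O(kn)$ to preserve connectivity $k$. A skeleton instead meets a requirement that grows with the smaller side of the cut, using total weight $O(n)$.

The cost of independent random subgraphs also arises in network reliability. Cen, Li and Panigrahi [6] avoid paying $\tilde O(m)$ for each one by generating correlated samples. Corollary 1 gives independent samples of the component partition in $O(n)$ expected time each, at the price of slower preprocessing.

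## 7 CONCLUSION

Bounded incoming weights are not necessary for sampling cascades in time proportional to their expected size. After polynomial preprocessing, BLISS achieves this exactly on every symmetric network, and on every $(\beta,c)$-symmetric network with constant parameters. It remains open whether such an index can be built in near-linear time, and whether single-target RR sets admit a comparable sampler on all directed networks.

## APPENDIX

## A PROOF OF LEMMA 2

The proof counts cuts by random contraction, as in [13], always contracting a smallest part. We may assume that $X$ and $Y$ are disjoint, and we ignore edges with $y_e=0$.

**Histories.** Start with the partition of $B$ into $X$, $Y$ and singletons. The two parts containing $X$ and $Y$ are *terminal*. While a nonterminal part exists, select a smallest one, $C_i$, breaking ties by a fixed rule. Choose an edge $e_i\in\partial C_i$, and merge $C_i$ with the part at the other end of $e_i$.

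A *history* $h$ is a possible sequence of chosen edges. It ends with two parts, $A\supseteq X$ and $B\setminus A\supseteq Y$. The edges $e_i$ are distinct and lie outside $\partial A$. Define
$$W=y(\partial A),\qquad d_i=y(\partial C_i),\qquad t_i=y(\partial C_i\cap\partial A),\qquad\pi(h)=\prod_i\frac{y(e_i)}{d_i}.$$
Then $\sum_h\pi(h)=1$. Call step $i$ *heavy* if $t_i>d_i/2$, and *light* otherwise. Consider the random variable
$$F=\sum_h\mathbf 1[\text{all edges of }\partial A\text{ are closed}]\prod_{i\text{ light}}\frac{y(e_i)}{d_i-t_i}\prod_{i\text{ heavy}}\mathbf 1[e_i\text{ is open}].$$

**If $X$ and $Y$ are not joined, then $F\ge1$.** Fix such a configuration. Among the sets $X\subseteq A\subseteq B\setminus Y$ with no open boundary edge, let $A^*$ minimize $y(\partial A)$. We generate a random history that never chooses an edge of $\partial A^*$, so that every part stays on one side of $A^*$.

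Let $C$ be the selected part, and put $d=y(\partial C)$ and $t=y(\partial C\cap\partial A^*)$.

- If $t\le d/2$, choose $e\in\partial C\setminus\partial A^*$ with probability $y_e/(d-t)$.
- If $t>d/2$, moving $C$ to the other side of $A^*$ changes the cut weight by $d-2t<0$. By minimality, the new cut contains an open edge. This edge must belong to $\partial C\setminus\partial A^*$, and we choose the first such edge.

The process ends with $A=A^*$. The probability of each resulting history is at most its term in $F$, so $F\ge1$.

**The expectation of $F$.** By independence,
$$\mathbb EF\le\sum_h\pi(h)\,e^{-W}\prod_{i\text{ light}}\frac{d_i}{d_i-t_i}\prod_{i\text{ heavy}}d_i.$$
We have $d_i\ge\varphi(1)>e$. A light factor is at most $e^{2t_i/d_i}\le e^{2t_ig(d_i)}$. A heavy factor equals $e^{d_ig(d_i)}\le e^{2t_ig(d_i)}$. The two products together are therefore at most $\exp(2\sum_it_ig(d_i))$.

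Fix a node $v$. Whenever the part containing $v$ is selected, it either becomes terminal or at least doubles in size. So the successive selected parts containing $v$ have sizes at least $1,2,4,\ldots$. Except possibly in the final step, a selected part has size at most $|B|/2$, since another nonterminal part is at least as large. As $g$ is decreasing on $[e,\infty)$, condition (1) gives
$$\sum_{i:\,v\in C_i}g(d_i)\le g(\varphi(1))+\sum_{k\ge0}g(\varphi(2^k))\le\frac18.$$
Applying this to both ends of every edge of $\partial A$ yields $\sum_it_ig(d_i)\le W/4$.

Finally, every history has $W\ge\varphi(\min\{|X|,|Y|\})$. Hence
$$\Pr[X\text{ and }Y\text{ are not joined}]\le\mathbb EF\le\sum_h\pi(h)\,e^{-W/2}\le\exp\big(-\tfrac12\varphi(\min\{|X|,|Y|\})\big).\qquad∎$$
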